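# A Short Proof of Rendezvous for Nonholonomic Robots on Networks That Stay Rooted

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of unicycles, only one of which knows the destination, is steered by the navigation-function controller of Kan, Klotz, Pasiliao, Shea and Dixon. Their main theorem states that all positions converge to the destination and all heading tracking errors vanish. We give a short, self-contained proof that uses neither navigation function theory nor a consensus theorem, and that yields exponential convergence. Three conditions are made explicit. The sensing graph has a spanning tree rooted at the informed robot at all times. The tuning exponent satisfies two explicit lower bounds. The feedforward term is the true derivative of the desired heading, which may jump finitely often. Examples show that the statement fails if the tree is required only initially, if either bound is removed, or if the feedforward term ignores the motion of neighbors.

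## 1. Introduction

Rendezvous asks a team of mobile agents to meet while each observes only a few of the others. For wheeled robots, the network problem is coupled to a steering problem, because a robot cannot move sideways. Feedback laws that bring unicycles to an unspecified common point are given in [2,3]. In [1], Kan, Klotz, Pasiliao, Shea and Dixon treat a prescribed destination known to a single robot. The informed robot descends a dipolar potential, and each follower descends a potential built from the distances to its neighbors.

The convergence argument in [1] rests on two bodies of work. The informed robot is handled by the theory of navigation functions [4] and its dipolar and decentralized extensions [5,6,7], which require an analysis of critical points. The followers are handled by Moreau's consensus theorem [8], which is proved by passing a contraction through the network over successive time intervals. Related interval arguments treat moving leaders and disturbances in [9,10], and weakening links on rooted digraphs in [11]. However, [8] does not apply directly to this closed loop. The leader moves, the robots are not aligned with their gradients, and the consensus weights in [1] can be unbounded when two neighbors approach each other.

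This note proves the convergence theorem of [1] directly, under the conditions listed in the abstract. The idea is to estimate only the component of each gradient along the ray from the destination. For the informed robot this component is positive, so there are no other critical points to classify. For a follower, the law of cosines turns it into a scalar consensus inequality, and the spare square in that law absorbs the unbounded part of the weights. One Lyapunov inequality then completes the proof.

Squared distances to a target are a standard tool; see [9]. The Lyapunov function, a geometrically weighted sum of sorted values, and its expansion in consecutive gaps are taken from Hendrickx and Tsitsiklis [12]. They prove monotonicity for cut-balanced networks. Here the same device gives strict decay for rooted networks.

## 2. Problem Formulation

The model is that of [1]. The workspace $\mathcal F$ is the disk of radius $R_w$ about the origin. There are $N\ge2$ robots, with positions $p_i\in\mathbb R^2$, headings $\theta_i$, and kinematics

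$$\dot p_i=v_i\,[\cos\theta_i\ \ \sin\theta_i]^T,\qquad \dot\theta_i=\omega_i. \tag{1}$$

Robot 1, the leader, knows the destination $p^*$ and a direction $\theta^*$. The followers form the set $\mathcal V_F=\{2,\dots,N\}$. Write

$$z_i=p_i-p^*,\qquad d_{ij}=\|p_i-p_j\|.$$

An edge $(i,j)$ of the directed graph $\mathcal G(t)$ means that follower $i$ senses robot $j$, and is also written $j\in\mathcal N_i$. An edge requires $d_{ij}<R$. Any rule for selecting edges within this range is allowed, including the selection of all of them. The graph is *rooted* if every follower has a directed path to robot 1. This is the spanning tree condition of [1].

The rendezvous region $\Omega_r\subset\mathcal F$ is the disk of radius $R_r>R(N-1)$ about $p^*$. In particular, $R_w-\|p^*\|>R$. Collision avoidance between robots is switched off when $\|z_1\|<R_r-R(N-1)$.

**Assumption 1.** The graph $\mathcal G(t)$ is rooted for every $t\ge0$.

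This is the hypothesis of the convergence theorem in [1], in the form required by the consensus lemma used there. The spanning tree may change with time.

## 3. Control Design

### 3.1 Dipolar Navigation Function

Fix $0<\delta_1<R$, $\delta_2>0$, $0<\epsilon<1/2$ and $\varepsilon_{nh}>0$. Put

$$\sigma(s)=\frac1{1+e^{-s}},\qquad c_k=\frac2{\delta_k}\log\frac{1-\epsilon}{\epsilon}\quad(k=1,2),$$

and note that $(\log\sigma)'(s)=1-\sigma(s)\le e^{-s}$. All potentials in [1] have the form

$$\varphi_i=\frac{\gamma_i}{(\gamma_i^\alpha+\beta_i)^{1/\alpha}} \tag{2}$$

with a tuning exponent $\alpha>0$. For the leader, $\gamma_1=\|z_1\|^2$ and $\beta_1=H_d\beta_d$, where

$$H_d=\varepsilon_{nh}+(n_d^Tz_1)^2,\qquad \beta_d=\sigma\big(c_1(R_w-\|p_1\|-\delta_1/2)\big) \tag{3}$$

and $n_d=[\cos\theta^*\ \ \sin\theta^*]^T$. For a follower, with collision avoidance off,

$$\gamma_i=\sum_{j\in\mathcal N_i}d_{ij}^2,\qquad \beta_i=\prod_{j\in\mathcal N_i}b(d_{ij}),\qquad b(d)=\sigma\big(c_2(R-\delta_2/2-d)\big). \tag{4}$$

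While collision avoidance is on, each factor $b(d_{ij})$ is multiplied by $\sigma(c_1(d_{ij}-\delta_1/2))$.

Differentiating (2) with respect to $p_i$ gives

$$g_i:=\nabla_i\varphi_i=\rho_i\Big(\nabla_i\gamma_i-\frac{\gamma_i}{\alpha}\nabla_i\log\beta_i\Big),\qquad \rho_i=\frac{\beta_i}{(\gamma_i^\alpha+\beta_i)^{1+1/\alpha}}>0. \tag{5}$$

This formula contains the unit vectors $u=p_1/\|p_1\|$ and $u_{ij}=(p_i-p_j)/d_{ij}$. Where a denominator vanishes, any vector of length at most one may be used instead.

Let

$$\kappa(d)=-(\log b)'(d)=c_2(1-b(d)),\qquad \kappa_0=\kappa(0).$$

Then $0<\kappa\le c_2$ and $0<\kappa'\le c_2^2$. As is usual for potentials of the form (2), the exponent must be large enough [4]. No threshold is given in [1], and the following one suffices.

**Assumption 2.** $\alpha\ge1+\epsilon$ and $\alpha\ge N^2R\kappa_0$.

Since $\kappa_0\le c_2e^{-c_2(R-\delta_2/2)}$, for a buffer $\delta_2\le R$ every $\alpha>1$ qualifies once $\epsilon$ is small enough. Small $\epsilon$ is the regime considered in [1].

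### 3.2 Control Development

The desired heading $\theta_{di}$ is the direction of $-g_i$. Where $g_i=0$, any convention may be used. With $\tilde\theta_i=\theta_i-\theta_{di}$ and positive gains, the controller of [1] is

$$v_i=k_{v,i}\|g_i\|\cos\tilde\theta_i,\qquad \omega_i=-k_{w,i}\tilde\theta_i+\dot\theta_{di}. \tag{6}$$

Here $\dot\theta_{di}$ is the total time derivative, which is how the proof in [1] uses it. For a follower it depends on the velocities of its neighbors. The expanded formula printed in [1] omits those terms, and Example 3 shows that they are needed.

A *motion* is a locally absolutely continuous solution of (1) and (6) on $[0,\infty)$ along which each $\theta_{di}$ is locally absolutely continuous apart from finitely many jumps. Angles are followed continuously rather than reduced modulo $2\pi$. The jumps allow for the collision-avoidance switch and for changes of neighbors; the heading computation in [1] allows none. As in [1], existence of the motion is presupposed. Differential relations below hold almost everywhere.

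By (1) and (6), $\dot p_i$ is the orthogonal projection of $-k_{v,i}g_i$ onto the heading line. Hence

$$g_i^T\dot p_i\le0,\qquad \|\dot p_i+k_{v,i}g_i\|=k_{v,i}\|g_i\|\,|\sin\tilde\theta_i|. \tag{7}$$

## 4. Connectivity and Convergence Analysis

### 4.1 Connectivity Analysis

A separate theorem in [1] asserts that (6) preserves the initial spanning tree, which would reduce Assumption 1 to a condition at $t=0$. Its proof needs $b(R)=0$, whereas (4) gives $b(R)=\epsilon$. The reduction is in fact impossible. The following proposition explains the form of Assumption 1 and is not used in the convergence proof.

**Proposition 1.** Let $N=2$, $p^*=0$ and $\theta^*=0$. For any positive gains, there is a motion with $\mathcal G(0)$ rooted along which the only edge is lost and $p_2\not\to p^*$.

*Proof.* By symmetry and (5), there is a small $r\in(0,R_r-R)$ such that $g_1$ is a positive multiple of $(1,0)$ on $(0,r]\times\{0\}$. Start the leader at $(r,0)$ with $\tilde\theta_1=0$. It moves left along the axis forever, and collision avoidance is off.

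Start the follower at $(r+R-\eta,0)$ with heading $\pi/2$. Then $v_2(0)=0$, so $\dot d_{21}(0)=v_1(0)>0$ independently of $\eta$. By continuous dependence, for small $\eta>0$ the distance reaches $R$ while the follower is still to the right of $(r,0)$. The follower then has no neighbor, so $g_2=0$ and it stops. The leader keeps receding, and the edge never returns. ∎

### 4.2 Convergence Analysis

We use one elementary fact, which follows by integrating $(e^{\mu t}f)'$. If $f\ge0$ and $\dot f\le-\mu f+w$ with $\mu>0$ and $w\to0$, then $f\to0$. The convergence is exponential if that of $w$ is.

**Lemma 1.** Let Assumption 1 hold, and let $V_1,\dots,V_N\ge0$ be locally absolutely continuous on $[T,\infty)$. Suppose that

$$\dot V_i\le\sum_{j\in\mathcal N_i}a_{ij}(t)(V_j-V_i)+w(t),\qquad i\in\mathcal V_F,$$

where $w\ge0$, every edge has weight $a_{ij}\ge a>0$, and the sum of all weights is at most $A$. If $V_1$ and $w$ tend to zero, so does every $V_i$. If both decay exponentially, so does every $V_i$.

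*Proof.* After adding $AV_1$ to $w$, we may replace $V_1$ by $0$. Sort the values as $V_{(1)}\ge\dots\ge V_{(N)}=0$, with the leader last, and let $\nu(i)$ be the rank of robot $i$. Set

$$q=\frac a{2A}\le\frac12,\qquad W=\sum_{k=1}^{N-1}q^kV_{(k)},$$

so that $qV_{(1)}\le W\le V_{(1)}$.

The sorted order maximizes this sum among all orderings of the followers. Thus $W$ is a maximum of finitely many locally absolutely continuous functions, and at almost every time its derivative equals that of any maximizing one. Therefore

$$\dot W\le\sum_{\text{edges }(i,j)}q^{\nu(i)}a_{ij}(V_j-V_i)+w.$$

Expand each $V_j-V_i$ as a signed sum of the gaps $V_{(k)}-V_{(k+1)}$, and consider the coefficient of the $k$th gap. Since the graph is rooted, some edge has $\nu(i)\le k<\nu(j)$. Each such edge contributes at most $-aq^k$. The only positive contributions come from edges with $\nu(j)\le k<\nu(i)$, and they total at most $Aq^{k+1}=aq^k/2$.

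Every coefficient is therefore at most $-\mu$, where $\mu=aq^{N-1}/2$. The gaps are nonnegative and sum to $V_{(1)}\ge W$. Hence $\dot W\le-\mu W+w$, and the claim follows. ∎

**Theorem 1.** Under Assumptions 1 and 2, for any positive gains and along every motion in the sense of Section 3.2,

$$\|p_i(t)-p^*\|\to0\quad\text{and}\quad|\tilde\theta_i(t)|\to0,\qquad i=1,\dots,N.$$

The convergence is exponential, with constants that may depend on the motion.

*Proof.* **Headings.** After the last jump, (6) gives $\dot{\tilde\theta}_i=-k_{w,i}\tilde\theta_i$, so $\tilde\theta_i$ decays exponentially. Put $V_i=\|z_i\|^2$. On any half-line where $z_i$ and $g_i$ are bounded, (7) gives

$$\dot V_i\le-2k_{v,i}\,z_i^Tg_i+w, \tag{8}$$

where $w\ge0$ decays exponentially.

**The leader.** By (7), $\varphi_1$ is nonincreasing along the motion. (On the set of times where $p_1=0$, its derivative vanishes almost everywhere.) Since $\varphi_1<1$ everywhere and $\varphi_1\to1$ at infinity, $p_1$ stays in a compact set. There $g_1$ is bounded and $\rho_1$ is bounded away from zero.

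Let $s=\|p^*\|-\|p_1\|$, so that $-z_1^Tu\le s$. From (3),

$$z_1^T\nabla_1\log\beta_1=\frac{2(n_d^Tz_1)^2}{H_d}-c_1(1-\beta_d)\,z_1^Tu\le2+c_1s(1-\beta_d).$$

Since $R_w-\|p^*\|>\delta_1$,

$$1-\beta_d\le e^{-c_1(s+\delta_1/2)}\le2\epsilon e^{-c_1s}.$$

Because $xe^{-x}\le1/2$, it follows that $c_1s(1-\beta_d)\le\epsilon$; for $s\le0$ this is trivial. Now (5) and $\alpha\ge1+\epsilon$ give

$$z_1^Tg_1\ge\rho_1V_1\Big(2-\frac{2+\epsilon}\alpha\Big)\ge\frac\epsilon\alpha\,\rho_1V_1.$$

By (8), $V_1\to0$ exponentially.

**The followers.** Choose $T$ such that $\|z_1\|<\min\{R,\,R_r-R(N-1)\}$ for $t\ge T$. From then on collision avoidance is off, and Assumption 1 gives $\|z_i\|\le NR$. Also $\gamma_i\le NR^2$ and $\epsilon^N\le\beta_i\le1$. Thus $\rho_i$ lies between two positive constants, and $g_i$ is bounded.

The law of cosines reads

$$2z_i^T(p_i-p_j)=V_i-V_j+d_{ij}^2. \tag{9}$$

Summing over $j\in\mathcal N_i$ gives

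$$z_i^T\nabla_i\gamma_i=\gamma_i+\sum_j(V_i-V_j). \tag{10}$$

By the mean value theorem, $\kappa(d_{ij})=\kappa_0+\ell_{ij}d_{ij}$ with $0\le\ell_{ij}\le c_2^2$. Hence

$$-\nabla_i\log\beta_i=\sum_j\big(\kappa_0u_{ij}+\ell_{ij}(p_i-p_j)\big).$$

Using (9) and $N\kappa_0\|z_i\|\le N^2R\kappa_0\le\alpha$, we obtain

$$-z_i^T\nabla_i\log\beta_i\ge-\alpha+\frac12\sum_j\ell_{ij}(V_i-V_j). \tag{11}$$

When (10) and (11) are inserted in (5), the terms $\gamma_i$ and $-\gamma_i$ cancel. So (8) yields

$$\dot V_i\le\sum_{j\in\mathcal N_i}a_{ij}(V_j-V_i)+w,\qquad a_{ij}=k_{v,i}\rho_i\Big(2+\frac{\gamma_i\ell_{ij}}\alpha\Big).$$

These weights lie between two positive constants, and Lemma 1 completes the proof. ∎

**Remark 1.** Assumption 2 replaces two premises of the argument in [1]. One is that the leader converges. The other is that the weights in

$$g_i=\sum_jm_{ij}(p_i-p_j),\qquad m_{ij}=\rho_i\Big(2+\frac{\gamma_i\kappa(d_{ij})}{\alpha d_{ij}}\Big),$$

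stay bounded after the switch. If these premises are granted in place of Assumption 2, the two limits in Theorem 1 hold for every $\alpha>0$. Indeed, $m_{ij}\ge2\rho_i$, and (9) gives $2z_i^Tg_i\ge\sum_jm_{ij}(V_i-V_j)$. Then (8) and Lemma 1 apply at once.

**Remark 2.** No null set of initial positions is excluded on account of saddle points, and the assumption in [1] that the goal is not a saddle is not needed. As in the formal statement in [1], the orientation conclusion concerns $\tilde\theta_i$. Neither $\theta_i\to\theta^*$ nor collision avoidance is asserted here.

## 5. Examples

The simulation in [1] uses $N=6$, $R=2$, $\delta_1=\delta_2=0.4$ and $\alpha=1.2$. With $L=\log((1-\epsilon)/\epsilon)$, these values give $N^2R\kappa_0\le360Le^{-9L}<0.002$ for every $\epsilon\le0.2$. Assumption 2 therefore holds throughout that range.

The following examples show that neither bound in Assumption 2 can simply be dropped, and that the full derivative in (6) is needed. The constants in the bounds are not claimed to be optimal. In each example $p^*=0$, $\theta^*=0$, and Assumption 1 holds.

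**Example 1 (small exponent).** Let $\alpha<1$. At $p_1=(r,0)$, the radial derivative of $\varphi_1$ has the sign of

$$2\alpha-\frac{2r^2}{\varepsilon_{nh}+r^2}+c_1r(1-\beta_d).$$

For large $R_w$, this is negative at $r=R_w/2$ and positive at $r=R_w$. So $\varphi_1$ has a local minimum along the axis between these points. On each circle about the origin $\varphi_1$ is smallest on that axis, so this is also a local minimum in the plane. A team placed there has all $g_i=0$ and never moves.

**Example 2 (many neighbors).** Fix $\alpha$, $\epsilon$, $R$ and $\delta_2$, and let $N=2n+2$, with $R_r$ and $R_w$ large enough. Use the following fixed directed graph, which does not link every pair within range. The leader rests at $0$. Robot 2 is at $(x,0)$ and senses everyone. There are $n$ robots at each of $(y,\pm h)$, and they sense only robot 2.

Take unit gains and zero heading errors, so that $\dot p_i=-g_i$. Put $d=\sqrt{(y-x)^2+h^2}$ and $\tau=(y-x)/d$, so that $\gamma_2=x^2+2nd^2$. Then

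$$\dot x=-\rho_2\gamma_2G,\qquad \dot y=-m(y-x),\qquad \dot h=-mh,$$

where $m$ is positive and bounded, and

$$G=\frac{2x}{\gamma_2}+\frac{\kappa(x)}\alpha-2n\tau\Big(\frac{2d}{\gamma_2}+\frac{\kappa(d)}\alpha\Big).$$

Start from $x=y=R/2$ and $h=h_0\in(0,R/(8\sqrt n))$. As long as $G>0$ and $x>R/4$, the coordinate $x$ decreases, $\tau\ge0$, and $2n\tau\kappa_0<8\alpha/R+c_2$. For large $n$ this forces $\tau\le1/\sqrt2$, that is, $y-x\le h$. Then $y-h$ is nondecreasing, and

$$x\ge y-h\ge R/2-h_0>3R/8,\qquad 2nd^2\le4nh_0^2<x^2.$$

The last inequality gives $\partial G/\partial d<0$ at fixed $x$ and $\tau$. At a first zero of $G$ we would have $\dot x=\dot\tau=0$ and $\dot d<0$. This would give $\dot G>0$, which is impossible. So $x>3R/8$ forever. Since $h$ and $G$ stay positive, the motion is smooth.

**Example 3 (truncated feedforward).** Suppose that $\dot\theta_{di}$ in (6) is replaced by the part due to the robot's own motion, which is the expression printed in [1]. Then $\dot{\tilde\theta}_i=-k_{w,i}\tilde\theta_i-\Delta_i$, where

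$$\Delta_i=\frac{[\sin\theta_{di}\ \ {-\cos\theta_{di}}]}{\|g_i\|}\sum_{j\in\mathcal N_i}\frac{\partial g_i}{\partial p_j}\dot p_j.$$

Let the leader rest at $0$. Place three followers at equal spacing on a circle of small radius $r$ about $0$, with common gains $k_v,k_w$ and zero heading errors. Each senses the leader and the next follower counterclockwise. This symmetry persists.

By (5), $g_i$ has norm of order $r$ and makes an angle of at most $\pi/6$ with $z_i$. As $r\to0$, we also have $\partial g_i/\partial p_j=-2\rho_0I+o(1)$, where $\rho_0=b(0)^{-2/\alpha}$. Hence

$$\Delta_i=2\rho_0k_v\cos\tilde\theta_i\,\sin(\tilde\theta_i+2\pi/3)+o(1).$$

This is bounded, so for large $k_w$ we have $|\tilde\theta_i|\le\pi/6$ throughout, and $r$ decreases to zero without reaching it. If $\tilde\theta_i$ tended to zero, its derivative would tend to $-\sqrt3\rho_0k_v\ne0$, a contradiction.

## 6. Conclusion

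For the controller of [1], with exact feedforward and Assumptions 1 and 2, exponential rendezvous follows from two radial gradient estimates and one Lyapunov inequality. The proof needs no classification of critical points, no consensus theorem and no switched-system argument. The controller does not itself keep the graph rooted, so a guarantee based only on the initial graph would require further restrictions or a different design.
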